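\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf A Half-Synchronous-Speed Threshold for Sensorless
Identifiability of Induction Motors with Unknown Rotor Resistance,
Constant Load and Small Flux Ripple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which motions of an induction motor are determined by its stator
current and voltage when the rotor resistance and a constant load torque
are unknown and all other parameters, inertia included, are known. Steady
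states are not, and the usual remedy is to vary the flux modulus. We show
that the success of a small variation is governed by two explicit
inequalities: the rotor must run {\em above half synchronous speed} and,
when generating, the stator frequency must exceed an inertia-dependent
bound. Consider bounded motions on a half-line, with flux and stator
frequency bounded away from zero, whose flux modulus changes sufficiently
slowly relative to that frequency. If the inequalities hold with a margin,
steady states are the {\em only} ambiguous motions. If one is strictly
violated then, outside one surface of operating points, every steady state
is a limit of periodic motions with {\em nonconstant} flux modulus whose
terminal signals are also produced by a motor with a different resistance,
flux and speed. In the first case, for bounded voltage and given a compact
set containing the unknowns, an observer without open-loop integration
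recovers the flux and the load. It also recovers the speed and the
resistance if the flux modulus or the torque varies persistently.
\end{abstract}

\section{INTRODUCTION}
\label{sec1}
The rotor resistance of an induction motor (IM) changes with temperature,
and in a sensorless drive an error in this parameter becomes an error in
the speed estimate. In steady state the two cannot be separated, since the
terminal signals depend only on the ratio of slip frequency to resistance
\cite{MTVbook}. A standard remedy is to impose a small variation on the flux
modulus \cite{KM}.

The observer of Pyrkin {\em et al.} \cite{PYR} rests on the same mechanism.
It extracts the flux and the resistance from the differential equation of
the squared flux modulus, and uses the mechanical equation afterwards, for
the speed and the load. Its convergence requires that a certain determinant
$\Delta_e$ not be square integrable. This determinant decays exponentially
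whenever the flux travels along a circle, {\em even if the circle is not
centered at the origin} (Section~\ref{sec7}). Along such a circle the
modulus does vary. One may then wonder whether the missing information is
contained in the mechanical equation, or is absent from the measurements
altogether.\\

\noindent{\bf Twin Problem} Consider two voltage-fed IMs with
\begin{itemize}
\item the {\em same} inductances, stator resistance, number of pole pairs
and inertia;
\item {\em arbitrary} rotor resistances, constant loads and initial states.
\end{itemize}
Decide whether they can have the same stator current and voltage for all
time while the first one has a rotating flux, with a small ripple in its
modulus, and is not in steady state.\\

\noindent{\bf State of the Art} The closest results known to us are the
following.

\noindent$\bullet$ For {\em known} rotor resistance, local rank conditions
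are given in \cite{CAN,KOT}. Indistinguishable trajectories are studied in
\cite{IBA} through the dynamics that a pair of them must obey. We borrow
this point of view, which is also used in \cite{BP} for synchronous motors
with unknown stator resistance.

\noindent$\bullet$ For {\em unknown} rotor resistance, local exponential
convergence of an observer-based controller is proved in \cite{MTV08} under
persistent excitation. In \cite{LI} the rotor time constant is shown to be
a root of a polynomial built from the terminal signals and their
derivatives. The flux and resistance estimates of \cite{PYR} converge
globally if $\Delta_e\notin\mathcal L_2$.

\noindent$\bullet$ Recent general designs give global estimates under a
differential observability hypothesis \cite{YFO}, or under observability of
a lifted linear system \cite{YOZ}.

These results give local conditions, lists of candidates, or hypotheses to
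be checked along the trajectory. We are not aware of one that locates the
operating conditions in which a second solution exists.\\

\noindent{\bf About the Paper} The answer depends on the signs of two
explicit functions of the operating point, see \eqref{G}. In motoring it
changes at half synchronous speed. The analysis has three components.
\begin{enumerate}
\item[{\bf C1}] Two motors with different resistances and equal terminal
signals obey an autonomous fourth-order system. In it the flux turns around
a moving center, and the radius of this motion satisfies an exact identity.
\item[{\bf C2}] If both functions are positive with a margin and the ripple
is small, the speed oscillations force the radius to shrink. This excludes
every ambiguity other than that of steady states. No restriction is placed
on the second motor or on the waveform of the ripple.
\item[{\bf C3}] If the functions have opposite signs, the drift of the
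radius vanishes for one ratio of the resistances. When this ratio differs
from one, we obtain exact periodic pairs.
\end{enumerate}
Steps {\bf C2} and {\bf C3} use classical ideas from averaging \cite{SVM}.
All the estimates that we need are proved below.

Section~\ref{sec2} states the problem and Section~\ref{sec3} carries out
{\bf C1}. Sections~\ref{sec4} and \ref{sec5} contain the two main results.
An observer is given in Section~\ref{sec6}, examples in Section~\ref{sec7}
and open questions in Section~\ref{sec8}. The lemmas are proved in the
Appendix.\\

\noindent{\bf Notation.} Planar vectors are complex numbers, $j^2=-1$, and
$z_1\times z_2:=\im(\bar z_1z_2)$. A dot is the derivative in physical time
and a prime is the derivative in the normalized time defined below. The
mean of $f$ over the interval under consideration is $\av f$.

\section{PROBLEM FORMULATION}
\label{sec2}
The fixed-frame model used in \cite{PYR} can be written as
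\begin{subequations}
\label{im}
\begin{align}
\dot\lambda&=\frac{R_r}{L_r}(Mi-\lambda)+jn_p\omega\lambda,\\
\sigma L_s\frac{di}{dt}&=v-R_si-\beta\dot\lambda,\label{stator}\\
J\dot\omega&=n_p\beta\,\lambda\times i-T_L,
\end{align}
\end{subequations}
with rotor flux $\lambda$, stator current $i$, locally bounded voltage $v$,
speed $\omega$ and $\beta:=M/L_r$. The positive constants
$L_s,L_r,M,\sigma,R_s,n_p,J$ are known. The constants $R_r>0$ and
$T_L\in\mathbb R$ are unknown.

A {\em trajectory} is a solution of \eqref{im} together with its values of
$R_r$ and $T_L$. A {\em twin} of a trajectory on an interval is a different
trajectory with the same $(i,v)$ on that interval. Its variables carry the
superscript $\sharp$.

We measure time in units of the rotor time constant $L_r/R_r$ of the first
motor, and put
\[
I:=Mi,\quad \nu:=\frac{n_pL_r\omega}{R_r},\quad
S:=\frac{L_rT_L}{n_p},\quad k:=\frac{n_p^2L_r}{JR_r^2}.
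\]
The rotor equations become
\begin{equation}
\label{one}
\lambda'=I-\lambda+j\nu\lambda,\qquad \nu'=k(\lambda\times I-S).
\end{equation}
By \eqref{stator}, a twin has $\lambda^\sharp=\lambda+c$ with $c$ constant.
With the same scale factors and $\kappa:=R_r^\sharp/R_r$, it satisfies
\begin{equation}
\label{two}
\lambda'=\kappa(I-\lambda^\sharp)+j\nu^\sharp\lambda^\sharp,\quad
(\nu^\sharp)'=k(\lambda^\sharp\times I-S^\sharp).
\end{equation}

Write $\lambda=re^{j\rho}$ with $r>0$. The slip frequency $u$ and the
stator frequency $\Omega$, understood as the rotation rate of the flux, are
\[
u:=\frac{\lambda\times I}{r^2},\qquad \Omega:=\rho'=\nu+u .
\]
We call $(\Omega,u,r)$ the {\em operating point}, and speak of a {\em steady
state} if it is constant. Every steady state has the well-known twins
\begin{equation}
\label{triv}
\lambda^\sharp=\lambda,\quad S^\sharp=S,\quad
\nu^\sharp=\Omega-\kappa u,\qquad \kappa\ne1 .
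\end{equation}
The existence of other twins is governed by the functions
\begin{equation}
\label{G}
G_1:=1-\frac{2u}{\Omega},\qquad
G_2:=1+\frac{2kr^2u}{\Omega(1+u^2)},
\end{equation}
defined at operating points with $\Omega\neq0$.

\begin{remark}
\label{rem1}
The ratio $u/\Omega$ is the per-unit slip. Thus $G_1>0$ means
$\nu/\Omega>1/2$, that is, the rotor runs above half synchronous speed. The
inequality $G_2>0$ can fail only when generating ($u/\Omega<0$). It holds
whenever $|\Omega|>kr^2$, which in physical units is a stator frequency
above $n_p^2|\lambda|^2/(JR_r)$. The two functions are never both negative.
\end{remark}

\section{THE DYNAMICS OF A PAIR OF TWINS}
\label{sec3}
For $\kappa\ne1$ define the weights
\[
a:=\frac{\kappa}{1+\kappa},\qquad b:=1-a,
\]
and the variables
\[
g:=\frac{c}{a-b},\qquad s:=\frac{b(\nu-\nu^\sharp)}{a-b},\qquad w:=\nu+s .
\]
After a constant rotation of the frame, $g$ is real and nonnegative.

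\begin{lemma}
\label{lem1}
A pair of twins with $\kappa\ne1$ satisfies
\begin{equation}
\label{nf}
\begin{aligned}
\lambda'&=jw\lambda+h,&\quad \nu'&=k(\lambda\times I-S),\\
I&=(1+js)\lambda+h,& s'&=B_0-kbg\im I,
\end{aligned}
\end{equation}
where $B_0:=kb(S^\sharp-S)/(a-b)$ and
\begin{equation}
\label{h}
h:=g\,(a-jb\nu^\sharp)=g\,[a(1+js)-jbw].
\end{equation}
Conversely, for any constants $g\ge0$, $B_0$, $S$ and
$a\in(0,1)\setminus\{1/2\}$, every solution $(\lambda,\nu,s)$ of \eqref{nf},
with $h$ given by the last expression in \eqref{h}, defines a pair of twins.
\end{lemma}

\medskip
Where $w\neq0$, the flux turns around the moving center $\lambda_c:=jh/w$.
Put
\[
z=x+jy:=\lambda-\lambda_c,\qquad \zeta:=|z|^2 .
\]

\begin{lemma}
\label{lem2}
Along \eqref{nf} we have $z'=jwz-\lambda_c'$ and
\begin{equation}
\label{rad}
\zeta'=\frac{2ag}{w^2}\big[(\nu x+y)s'+(y-sx)\nu'\big].
\end{equation}
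Moreover $\nu'=A+m$ and $s'=B+\ell$, where
\begin{align*}
A&:=k\big(s\zeta-\nu|h|^2/w^2-S\big),\\
B&:=B_0-kbg\im\big[(\nu+j)h/w\big],\\
m&:=k(1-2s/w)\,z\times h,\\
\ell&:=-kbg\,(y+sx).
\end{align*}
Finally, regard
\begin{equation}
\label{Q}
Q:=(\nu x+y)\ell+(y-sx)m+\frac{k\zeta}{w}(x+sy)\ell
\end{equation}
as a quadratic form in $(x,y)$ with coefficients depending on
$(w,s,\zeta)$. Its mean over the circle $x^2+y^2=\zeta$ is $-g\Gamma$, where
\begin{equation}
\label{Gam}
\Gamma:=\tfrac12k\zeta(1+s^2)(aG_1+bG_2)
\end{equation}
and $G_1,G_2$ are evaluated at $(w,s,\sqrt\zeta)$.
\end{lemma}

\begin{remark}
We shall see that the mean of $\zeta'$ is, to leading order,
$-2ag^2\Gamma/w^2$. If $G_1$ and $G_2$ are positive, this is negative for
{\em every} resistance of the twin. If their signs differ, it vanishes for
$\kappa=-G_2/G_1$.
\end{remark}

\section{UNIQUENESS ABOVE THE THRESHOLD}
\label{sec4}
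Fix $K\ge2$ and a frequency scale $W\ge1$. The two assumptions below
concern the first motor only.

\begin{assumption}
\label{ass1}
At every instant,
\begin{gather}
1/K\le r\le K,\quad |I|\le K,\quad W/K\le|\Omega|\le KW,\label{box}\\
G_1\ge1/K,\qquad G_2\ge1/K.\label{margin}
\end{gather}
\end{assumption}

\begin{assumption}
\label{ass2}
At every instant $|r'|\le\eta_\star W$, where $\eta_\star$ is the constant
of the next lemma.
\end{assumption}

\medskip
The key estimate bounds the time during which a twin can exist.

\begin{lemma}
\label{lem3}
There are positive constants $\eta_\star$ and $C_\star$, depending only on
$k$ and $K$, with the following property. Let a trajectory verify
Assumptions \ref{ass1} and \ref{ass2} on a closed interval of normalized
length $T\ge2\pi K/W$, and let $\varepsilon$ be the maximum of $|r'|$ there.
Any twin on this interval has $\kappa\neq1$, and
\begin{equation}
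\label{life}
T\varepsilon^2\le C_\star(1+1/\kappa)\,W^4 .
\end{equation}
If $\varepsilon=0$, then $\lambda^\sharp=\lambda$.
\end{lemma}

\medskip
This leads to our first main result.

\begin{proposition}
\label{pro1}
Consider a trajectory of \eqref{im} verifying Assumptions \ref{ass1} and
\ref{ass2} on a forward or backward half-line. It has a twin there {\em if
and only if} it is a steady state. In that case its twins are exactly
\eqref{triv}, so the flux and the load are still determined by $(i,v)$.
\end{proposition}

\begin{proof}
Suppose that a twin exists. Apply Lemma~\ref{lem3} on increasing intervals
that exhaust the half-line. Since $\varepsilon$ is nondecreasing and
$T\to\infty$, \eqref{life} gives $r'\equiv0$. Hence $\lambda^\sharp=\lambda$
and $\kappa\ne1$.

With $g=0$, \eqref{nf} gives $s=u$ and $u'=B_0$. As $u$ is bounded, $B_0=0$,
so $u$ is constant and $S^\sharp=S$. Then $\nu'=k(r^2u-S)$ is constant, and
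it vanishes because $\nu$ is bounded. The trajectory is thus a steady
state, and $\nu^\sharp=w-\kappa s=\Omega-\kappa u$. The converse is
\eqref{triv}.
\end{proof}

At high frequency no smallness assumption remains.

\begin{corollary}
\label{cor1}
There is $W_\star$, depending only on $k$ and $K$, such that for
$W\ge W_\star$ the conclusion of Proposition~\ref{pro1} holds for every
trajectory verifying \eqref{box} on a half-line.
\end{corollary}

\begin{proof}
From \eqref{box} we get $|u|\le K^2$ and $|r'|\le|I|+r\le2K$. Hence
$G_1,G_2\to1$ uniformly as $W\to\infty$, and Assumption~\ref{ass2} holds
once $W\ge2K/\eta_\star$.
\end{proof}

\begin{remark}
\label{rem3}
The exponent $2$ in \eqref{life} cannot be lowered. Take in \eqref{nf} the
limiting values $a=1$, $b=0$, with $s=B_0=S=0$. Then
$\lambda'=jw\lambda+g$ and $w'=-kg\im\lambda$. While $r$ and $w$ lie in
$(3/4,5/4)$, both
\[
w-\frac{kg\re\lambda}{w}\quad\text{and}\quad r^2-\frac{2g\im\lambda}{w}
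\]
have derivative $O(g^2)$. Starting from $\lambda=w=1$, the solution
therefore stays in that range for a time of order $g^{-2}$, with $u=O(g)$
and $r'=g\cos\rho$. For each small $g$, continuous dependence gives actual
twins, with $b>0$ small, on the same interval. They have $K=2$, $W=1$,
$\kappa>1$ and $g/2\le\varepsilon\le2g$.
\end{remark}

\section{PERIODIC TWINS BELOW THE THRESHOLD}
\label{sec5}
Our second main result shows that neither of the sign conditions in
\eqref{margin} can be dropped.

\begin{proposition}
\label{pro2}
Fix any motor parameters and an operating point $(\Omega_0,u_0,r_0)$ with
$\Omega_0\ne0$ at which
\[
G_1G_2<0,\qquad \kappa_0:=-G_2/G_1\ne1 .
\]
For every sufficiently small $g>0$ there is a trajectory with a twin on
$\mathbb R$, both real analytic and periodic, such that:
\begin{enumerate}
\item[(i)] the flux modulus $r$ is not constant;
\item[(ii)] $(\Omega,u,r)=(\Omega_0,u_0,r_0)+O(g)$ and $r'=O(g)$, uniformly
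in time;
\item[(iii)] $\lambda^\sharp-\lambda$ is a nonzero constant,
$R_r^\sharp/R_r=\kappa_0+O(g)$, and
$\nu^\sharp-\nu=(1-\kappa_0)u_0+O(g)$ is bounded away from zero.
\end{enumerate}
In particular, no estimator driven by $(i,v)$ converges to the flux, to the
speed or to the rotor resistance for both members of the pair.
\end{proposition}

\begin{proof}
We look for periodic solutions of \eqref{nf}, with $a$, $B_0$ and $S$ as
adjustable parameters. Write $z=\sqrt\zeta e^{j\varphi}$ and
\begin{gather*}
s=u_0+gs_1,\quad \nu=\Omega_0-u_0+g\nu_1,\quad \zeta=r_0^2+g^2\zeta_2,\\
B_0=gB_1,\qquad k(u_0r_0^2-S)=gA_1 .
\end{gather*}
By Lemma~\ref{lem2}, the system \eqref{nf} becomes
\begin{align*}
\varphi'&=w-(z\times\lambda_c')/\zeta,\\
s_1'&=(B+\ell)/g,\qquad \nu_1'=(A+m)/g,\\
\zeta_2'&=2a\big[(\nu x+y)s_1'+(y-sx)\nu_1'\big]/w^2 .
\end{align*}
Each of $A,B,m,\ell$ is analytic and vanishes at $g=0$, so the right-hand
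sides extend analytically to $g=0$. Start from
$\varphi=s_1=\nu_1=\zeta_2=0$. The solution of \eqref{nf} has period $\Pi$
if the map
\[
\Psi:=\big(\varphi(\Pi)-2\pi\sgn\Omega_0,\ s_1(\Pi),\ \zeta_2(\Pi),\
\nu_1(\Pi)\big)
\]
of the variables $(\Pi,B_1,a,A_1;g)$ vanishes.

At $g=0$ the coefficients are frozen at the operating point,
$z=r_0e^{j\Omega_0t}$, and
\[
s_1'=B_1+\ell_1,\qquad \nu_1'=A_1+kr_0^2s_1+m_1,
\]
where $\ell_1,m_1$ are the linear forms $\ell/g,m/g$. We examine the
components of $\Psi$ in turn.

The first is $\Psi_1=\Omega_0\Pi-2\pi\sgn\Omega_0$, which vanishes at
$\Pi_0:=2\pi/|\Omega_0|$. For $\Pi=\Pi_0$ we have $\Psi_2=B_1\Pi_0$. Let also
$B_1=0$, so that $s_1$ is periodic and independent of $A_1$. Since
$y-u_0x=-(x+u_0y)'/\Omega_0$, integration by parts gives
\[
\av{(y-u_0x)(A_1+kr_0^2s_1)}=\frac{kr_0^2}{\Omega_0}\av{(x+u_0y)\ell_1}.
\]
From \eqref{Q} and \eqref{Gam} we obtain
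\begin{align*}
\Psi_3&=-\frac{\Pi_0kr_0^2(1+u_0^2)}{\Omega_0^2}\,
a\,[aG_1+(1-a)G_2],\\
\Psi_4&=\Pi_0\big(A_1+kr_0^2\av{s_1}\big).
\end{align*}
Here $\Psi_3$ does not depend on $A_1$. It vanishes at
$a_0:=\kappa_0/(1+\kappa_0)$, and this zero is simple because $G_1\neq G_2$.
One value of $A_1$ then makes $\Psi_4=0$.

At this zero, the Jacobian of $\Psi$ with respect to $(\Pi,B_1,a,A_1)$ is
lower triangular with nonzero diagonal. The implicit function theorem
yields a periodic solution for every small $g>0$, with $a=a_0+O(g)$ in
$(0,1)\setminus\{1/2\}$. By Lemma~\ref{lem1} it defines a pair of twins.

Claim (ii) follows from the scaling and $h=O(g)$. The flux crosses the
positive real axis, where $r'=\re h=ag\ne0$, which proves (i). Finally
$c=(a-b)g\ne0$ and $\nu^\sharp-\nu=(1-\kappa)s$, while $G_1G_2<0$ forces
$u_0\ne0$. This proves (iii).
\end{proof}

\begin{remark}
\label{rem4}
Consider an operating point with $\Omega\ne0$ that lies on none of the
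surfaces $G_1=0$, $G_2=0$, $G_1+G_2=0$. Measure the distance of a
trajectory from the corresponding steady state by the uniform norm in
$(\Omega,u,r,r')$. Since $|I|^2=(r+r')^2+r^2u^2$, Propositions \ref{pro1}
and \ref{pro2} and Remark~\ref{rem1} give a dichotomy: {\em there are
arbitrarily close nonsteady trajectories with a twin on a half-line if and
only if $\min\{G_1,G_2\}<0$}.
\end{remark}

\section{FLUX AND SPEED OBSERVER}
\label{sec6}
We now turn Proposition~\ref{pro1} into a convergence result. The
construction uses known tools: a polynomial lifting followed by an
information filter, as in \cite{YOZ}, and least squares over the physical
unknowns, as in \cite{WANG,YFO}. What Proposition~\ref{pro1} adds is that no
observability of the lifted system has to be assumed.

\subsection{Construction of the observer}
In physical time, put $q:=\sigma L_si/\beta$, $\chi:=\lambda+q$ and
$v_\chi:=(v-R_si)/\beta$. Since $q\times i=0$, the model \eqref{im} reads
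\begin{equation}
\label{tri}
\begin{aligned}
\dot\chi&=v_\chi,\qquad J\dot\omega=n_p\beta\,\chi\times i-T_L,\\
\dot q&=v_\chi+\frac{R_r}{L_r}(\chi-q-Mi)-jn_p\omega(\chi-q).
\end{aligned}
\end{equation}
Treat $i$, $v_\chi$ and $q$ on the right-hand sides as measured inputs.
With $\chi=\chi_1+j\chi_2$ and $\theta:=(\chi,\omega,R_r,T_L)$, define
\begin{multline*}
X(\theta,q):=\col(1,R_r,T_L,\chi,\chi_1^2,\chi_1\chi_2,\chi_2^2,\\
R_r\chi,T_L\chi,\omega,\omega\chi,q)\in\mathbb R^{17}.
\end{multline*}
By \eqref{tri}, the derivative of each entry is a combination of earlier
entries with coefficients affine in $(i,v)$. Thus $\dot X=\mathcal A(t)X$
with $\mathcal A$ strictly lower triangular. Define
$\mathcal C(t)X:=\col(X_{16},X_{17})-q(t)X_1$, which vanishes along the
motor trajectory.

Let $\Theta$ be a known compact set, contained in $\{R_r>0\}$, to which
$\theta(t)$ belongs for all $t\geq0$. For $\gamma>0$ and any symmetric
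$\mathcal P(0)$, the observer is
\begin{equation}
\label{obs}
\begin{aligned}
\dot{\mathcal P}&=-\gamma\mathcal P-\mathcal A^\top\mathcal P
-\mathcal P\mathcal A+\mathcal C^\top\mathcal C,\\
\hat\theta&\in\arg\min_{\vartheta\in\Theta}
X(\vartheta,q)^\top\mathcal P\,X(\vartheta,q),
\end{aligned}
\end{equation}
with $\hat\lambda:=\hat\chi-q$. It requires the global minimization of a
polynomial in five variables.

\subsection{Convergence}
In view of \eqref{triv}, the speed and the resistance can be recovered only
if the motor avoids steady state.

\begin{assumption}
\label{ass3}
There are $T_0,\delta_0>0$ such that every interval of length $T_0$
contains two instants at which the values of $(r,u)$ are at least
$\delta_0$ apart.
\end{assumption}

\begin{proposition}
\label{pro3}
Consider a trajectory with bounded voltage that verifies Assumptions
\ref{ass1} and \ref{ass2} on $[0,\infty)$, with $\theta(t)\in\Theta$. The
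observer \eqref{obs} ensures
\[
\hat\lambda-\lambda\to0,\qquad \hat T_L\to T_L .
\]
Under Assumption~\ref{ass3} it also ensures
\[
\hat\omega-\omega\to0,\qquad \hat R_r\to R_r .
\]
If $(i,v)$ is measured with an error bounded by $\delta$, then $\mathcal P$
remains bounded, and the upper limits of these estimation errors tend to
zero with $\delta$.
\end{proposition}

\begin{proof}
The transition matrix $\Phi(\tau,t)$ of $\mathcal A$ is a finite sum of
iterated integrals. It is therefore $O((1+|t-\tau|)^{16})$, and errors
bounded by $\delta\le1$ change it by $O(\delta(1+|t-\tau|)^{16})$. We have
\begin{multline*}
X^\top\mathcal P(t)X=e^{-\gamma t}X^\top\Phi^\top(0,t)\mathcal P(0)\Phi(0,t)X\\
+\int_0^te^{-\gamma(t-\tau)}|\mathcal C(\tau)\Phi(\tau,t)X|^2d\tau .
\end{multline*}
Hence $\mathcal P$ is bounded and, uniformly on $\Theta$, the cost in
\eqref{obs} equals $V_t(\vartheta)+O(\delta)+o(1)$ as $t\to\infty$, where
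\[
V_t(\vartheta):=\int_0^te^{-\gamma(t-\tau)}|q^\vartheta(\tau)-q(\tau)|^2d\tau .
\]
Here $q^\vartheta$ is obtained by solving \eqref{tri} backward from
$(\vartheta,q(t))$, with the exact signals as inputs. Since
$V_t(\theta(t))=0$, we get $V_t(\hat\theta(t))\le O(\delta)+o(1)$. It is
thus enough to show that, if $t_n\to\infty$, $\vartheta_n\in\Theta$ and
$V_{t_n}(\vartheta_n)\to0$, then the relevant components of
$\vartheta_n-\theta(t_n)$ tend to zero.

Shift $t_n$ to the origin. The states $(\lambda,i,\omega)$ are bounded and
have bounded derivatives. Every subsequence therefore has a further one
along which they converge locally uniformly on $(-\infty,0]$, the voltages
converge weakly-$*$, and $\vartheta_n$ converges. The limit is a
trajectory. It verifies Assumptions \ref{ass1} and \ref{ass2}, which are
closed conditions on $(\lambda,i,\omega)$.

The backward solutions from $\vartheta_n$ are obtained by successive
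integrations, so they converge too. Their limit has last component $q$,
because $V_{t_n}(\vartheta_n)\to0$. It is hence a trajectory with the same
terminal signals and positive resistance. By Proposition~\ref{pro1}, the
two limits have the same flux and load. Under Assumption~\ref{ass3} the
first limit is not a steady state, so they coincide entirely.
\end{proof}

\section{EXAMPLES}
\label{sec7}
\subsection{Circular flux orbits}
The scalar regression for the resistance in \cite[Lemma 2]{PYR} is
$\zeta_{e1}=\Delta_eR_r$, up to an exponentially decaying term, where
$\zeta_{e1}$ and $\Delta_e$ are computed from $(i,v)$. For bounded signals,
its derivation uses only \eqref{stator} and
\[
\frac{d}{dt}|\lambda|^2=\frac{2R_r}{L_r}\re\big[\bar\lambda(Mi-\lambda)\big].
\]
If $|\lambda-\lambda_0|$ is constant for a fixed $\lambda_0$, both relations
remain true with $(\lambda-\lambda_0,0)$ in place of $(\lambda,R_r)$.
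Subtracting the two regressions shows that $\Delta_e$ decays exponentially.
The excitation hypothesis of \cite{PYR} then fails. The case $\lambda_0=0$
is operation at constant flux modulus, where Assumption~\ref{ass2} is
trivially true.

For an off-center circle, take a steady state with $G_1,G_2>0$, flux
modulus $r_0$, speed $\nu$ and load $S$. Keep $\nu$ and $S$, set
$\lambda=\lambda_0+r_0e^{j\varphi}$, and define $\varphi$ and $I$ by
\[
\lambda\times\lambda'=\nu|\lambda|^2+S,\qquad
I=\lambda+\lambda'-j\nu\lambda .
\]
For small $\lambda_0\ne0$ this is a periodic solution of \eqref{one}
verifying Assumptions \ref{ass1}--\ref{ass3}. Proposition~\ref{pro3}
recovers all four unknowns, although $\Delta_e\in\mathcal L_2$. On the other
hand, the result of \cite{PYR} needs neither a small ripple nor a
minimization, so the two results are complementary.

\subsection{Numerical values}
Take the data of \cite{PYR}, $L_r=0.14$~H, $R_r=3.9$~ohm,
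$J=1.1\cdot10^{-4}$~kg\,m$^2$ and $r=0.0455$~Wb, and let $n_p=1$. Then
$kr^2\approx0.173$. By Remark~\ref{rem1}, $G_2$ is positive at all stator
frequencies above $4.9$~rad/s.

At standstill under load we have $\Omega=u\ne0$, so that
\[
G_1=-1,\qquad \kappa_0=G_2=1+\frac{2kr^2}{1+u^2}>1 .
\]
Proposition~\ref{pro2} therefore applies near {\em every} loaded standstill
of every motor. For the data above and $u=1$ we get $\kappa_0\approx1.17$, a
change of resistance that heating can produce.

\section{CONCLUSIONS}
\label{sec8}
For an IM with known inertia and constant load, whether a small variation
of the flux modulus is guaranteed to remove the ambiguity between speed and
rotor resistance depends on the operating point. Where $G_1$ and $G_2$ are
positive, every sufficiently small departure from steady state does so,
given measurements on a half-line. Where one of them is negative and
$G_1+G_2\ne0$, some arbitrarily small periodic variations defeat every
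observer. These are special waveforms, and we do not claim that typical
variations fail there.

Several questions remain open. We have not treated the three surfaces
excluded in Remark~\ref{rem4}, nor computed $\eta_\star$ and $W_\star$. We
do not know whether Assumption~\ref{ass2} can be removed at all
frequencies, as it can at high frequency. It would also be useful to have
an observer that achieves Proposition~\ref{pro3} without a minimization.

\appendix
\section*{Proof of Lemma \ref{lem1}}
The definitions give $b\kappa=a$, $b\nu^\sharp=bw-as$ and
$a\nu-b\nu^\sharp=(a-b)w$. The second identity shows that the two
expressions in \eqref{h} agree. Subtract $b$ times the flux equation in
\eqref{two} from $a$ times the one in \eqref{one}. The current cancels, and
\[
(a-b)\lambda'=j(a\nu-b\nu^\sharp)\lambda+(a-jb\nu^\sharp)c .
\]
This is $\lambda'=jw\lambda+h$. Inserting it in \eqref{one} gives the
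expression for $I$. The difference of the mechanical equations is
\[
(\nu-\nu^\sharp)'=k\big(S^\sharp-S-(a-b)g\im I\big),
\]
which gives $s'$.

For the converse, put $\kappa=a/b$, $c=(a-b)g$, $\nu^\sharp=w-\kappa s$ and
$S^\sharp=S+(a-b)B_0/(kb)$. Reversing the steps yields \eqref{one} and
\eqref{two}. The common voltage is defined by \eqref{stator}.

\section*{Proof of Lemma \ref{lem2}}
We have $\lambda'=jwz$, so $z'=jwz-\lambda_c'$ and
$\zeta'=-2\re(\bar z\lambda_c')$. From \eqref{h},
$\lambda_c=g[b+a(j-s)/w]$. Hence
\[
\zeta'=2ag\Big[\frac{xs'}{w}+\frac{(y-sx)w'}{w^2}\Big],
\]
and \eqref{rad} follows from $w'=\nu'+s'$.

Next, $I=(1+js)z+(\nu+j)h/w$, which gives $s'=B+\ell$. The identities
\begin{align*}
\lambda\times I&=s|\lambda|^2+\lambda\times h,\\
|\lambda|^2&=\zeta-2(z\times h)/w+|h|^2/w^2,\\
\lambda\times h&=z\times h-|h|^2/w
\end{align*}
give $\nu'=A+m$.

Finally, $z\times h=-g[a(y-sx)+bwx]$. On the circle, $x^2$ and $y^2$ have
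mean $\zeta/2$ and $xy$ has mean zero. The means of the three terms of
\eqref{Q} are therefore $-kg\zeta/2$ times, respectively,
\begin{gather*}
b(1+ws-s^2),\\
a(1+s^2)(1-2s/w)-bws+2bs^2,\\
2bk\zeta s/w .
\end{gather*}
These add up to $(1+s^2)(aG_1+bG_2)$.

\section*{Proof of Lemma \ref{lem3}}
Let the interval be $[0,T]$ and put $\eta:=\varepsilon/W\le\eta_\star$. The
constants $C$, and those implied by $O(\cdot)$, depend only on $k$ and $K$,
provided $\eta_\star\le1$ is small enough in terms of $k$ and $K$. In
particular, they do not depend on $W$, on $T$ or on the twin. We use freely
that $W\geq1$, $\varepsilon\le2K$ and $|u|\le K^2$. The angle $\rho$ is
monotone and sweeps at least $2\pi$.

\medskip\noindent{\em Step 1: equal resistances.}
If $\kappa=1$, the flux equations give
\[
c=j(\nu^\sharp-\nu)\lambda+j\nu^\sharp c .
\]
If $c\ne0$, then $\lambda/c$ is real at some instant. Dividing by $c$ and
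taking real parts gives $1=0$. Hence $c=0$, then $\nu^\sharp=\nu$ and
$S^\sharp=S$, so the trajectories coincide. Thus $\kappa\ne1$ and
Lemma~\ref{lem1} applies.

\medskip\noindent{\em Step 2: size of the twin.}
The first equation of \eqref{nf} in polar form is
\begin{equation}
\label{polar}
\begin{aligned}
r'&=g(a\cos\rho-b\nu^\sharp\sin\rho),\\
\Omega-w=u-s&=-g(a\sin\rho+b\nu^\sharp\cos\rho)/r .
\end{aligned}
\end{equation}
At a zero of $\sin\rho$ we get $ag\le\varepsilon$. Put
$f:=bg\nu^\sharp=bgw-ags$. At a zero of $\cos\rho$ we get
$|f|\le\varepsilon$ and $|\Omega-w|=|u-s|\le K\varepsilon$. There
$|w|\ge W/(2K)$ and $s=O(1)$, so $bg=O(\eta)$. In particular $g=ag+bg$ is
$O(\varepsilon)$. If $\varepsilon=0$ then $c=0$, and the lemma holds. Assume
from now on that $\varepsilon>0$.

Since $\lambda^\sharp=O(1)$, \eqref{two} shows that $f'$ is a constant plus
$O(\eta)$. There are at least two zeros of $\cos\rho$, and consecutive ones
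are at least $\pi/(KW)$ apart. The constant is therefore
$O(\varepsilon W)$. Every instant lies within $\pi K/W$ of such a zero, so
$f=O(\varepsilon)$ and $h=O(\varepsilon)$ on all of $[0,T]$.

By \eqref{polar}, $w-\Omega=s-u=O(\varepsilon)$ everywhere. It follows that
\[
W/C\le|w|\le CW,\quad s=O(1),\quad \sqrt\zeta=r+O(\eta).
\]
The values of $G_1,G_2$ at $(w,s,\sqrt\zeta)$ differ by $O(\eta)$ from those
at $(\Omega,u,r)$. As $a+b=1$, \eqref{margin} gives
\begin{equation}
\label{pos}
\Gamma\ge1/C .
\end{equation}
Also $\varepsilon\le\max|h|\le CgW$ by \eqref{h}. In summary,
\begin{equation}
\label{sizes}
ag\le\varepsilon,\qquad bg\le C\eta,\qquad \eta/C\le g\le C\varepsilon .
\end{equation}
If $T<W^2/g^2$, then \eqref{life} follows from \eqref{sizes}. We may
therefore assume
\begin{equation}
\label{long}
1/T\le g^2/W^2\le Cg\eta/W\le C\eta^2 .
\end{equation}

\medskip\noindent{\em Step 3: an averaging formula.}
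Since $s=O(1)$ and $\nu=O(W)$, averaging their equations in \eqref{nf} gives
$B_0=O(\eta)$ and $S=O(1)$. Hence $s'=O(\eta)$ and $A=O(1)$. As
$m=O(\varepsilon)$, we have $w'=A+O(\varepsilon)$. Define
\[
n:=|s'|+|w'|/W,\qquad E:=\varepsilon+\av{A^2}^{1/2},
\]
so that $\av{n^2}^{1/2}=O(E/W)$. Differentiating the definitions and using
\eqref{sizes}, we find
\begin{equation}
\label{rates}
\begin{gathered}
h'=O(\varepsilon n),\quad \lambda_c'=O(\eta n),\quad \zeta'=O(\eta n),\\
B-B_0=O(bg\varepsilon),\quad B'=O(bg\varepsilon n),\\
A'=k\zeta(B+\ell)+O(\eta n).
\end{gathered}
\end{equation}

For $p\in\{1,2\}$ we have $(z^p)'=jpwz^p-pz^{p-1}\lambda_c'$. Solve this for
$z^p$, multiply by a complex $C^1$ function $F$ and integrate by parts. This
gives
\begin{equation}
\label{ibp}
\av{Fz^p}=\frac jp\Av{\frac{F'z^p}{w}}
+O\Big(\frac{\av{|F|n}}{W}+\frac{\max|F|}{WT}\Big).
\end{equation}
By \eqref{long}, $1/T=O(E/W)$. So if $|F|\le F_0$ and $|F'|\le F_0n$ for a
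constant $F_0$, then
\begin{equation}
\label{osc}
\av{Fz^p}=O(F_0E/W^2).
\end{equation}
Real linear forms in $(x,y)$ can be written as $\re(Fz)$, and real quadratic
forms with zero circular mean as $\re(Fz^2)$.

\medskip\noindent{\em Step 4: the acceleration is small.}
By \eqref{osc}, $\av\ell=O(bgE)$. Averaging $s'=B+\ell$ and using
$B-B_0=O(bg\varepsilon)$, we obtain the pointwise bound
\begin{equation}
\label{B}
B=O(bgE+1/T).
\end{equation}
From $w'=A+O(\varepsilon)$ and an integration by parts,
\[
\av{A^2}=-\av{wA'}+O(\varepsilon E+W/T).
\]
By \eqref{rates}, $wA'=k\zeta wB+k\zeta w\ell+O(\varepsilon n)$. The first
term is $O(\varepsilon E+W/T)$ by \eqref{B} and \eqref{sizes}. The second
has mean $O(\varepsilon E)$ by \eqref{osc} with $F_0=C\varepsilon$. The third
has mean $O(\varepsilon E)$ too. Since $W/T=O(\varepsilon^2)$ by
\eqref{long}, we conclude that $(E-\varepsilon)^2\le C\varepsilon E$. Hence
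$E=O(\varepsilon)$, and
\begin{equation}
\label{small}
\av n=O(\eta),\quad \av{|A|n}=O(\varepsilon\eta),\quad B=O(g\varepsilon).
\end{equation}
The bound in \eqref{osc} is now $O(F_0\eta/W)$.

\medskip\noindent{\em Step 5: drift of the radius.}
Insert $s'=B+\ell$ and $\nu'=A+m$ in \eqref{rad}, divide by $2ag$ and
average. We evaluate each term up to $O(g\eta/W^2)$.

For the term containing $B$, apply \eqref{osc} to $F=(\nu-j)B/w^2$. By
\eqref{rates} and \eqref{small} we may take $F_0=Cg\eta$. As
$\eta\le2K/W$,
\[
\av{(\nu x+y)B/w^2}=O(g\eta^2/W)=O(g\eta/W^2).
\]

For the term containing $A$, apply \eqref{ibp} to $F=-(s+j)A/w^2$, for
which $F'=-(s+j)A'/w^2+O(|A|n/W^2)$. Taking real parts,
\[
\Av{\frac{(y-sx)A}{w^2}}=\Av{\frac{(x+sy)A'}{w^3}}
+O\Big(\frac{\varepsilon\eta+1/T}{W^3}\Big).
\]
Here $A'=k\zeta\ell+O(g\varepsilon+\eta n)$. Using $\eta\le Cg$,
\eqref{long} and \eqref{small}, we get
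\[
\Av{\frac{(y-sx)A}{w^2}}=\Av{\frac{k\zeta(x+sy)\ell}{w^3}}
+O\Big(\frac{g\eta}{W^2}\Big).
\]
Adding the terms containing $\ell$ and $m$ produces the form \eqref{Q}:
\[
\frac{\zeta(T)-\zeta(0)}{2agT}=\Av{\frac{Q}{w^2}}
+O\Big(\frac{g\eta}{W^2}\Big).
\]

By Lemma~\ref{lem2}, $Q/w^2=-g\Gamma/w^2+\re(Fz^2)$. Each coefficient of $Q$
is $gw$ times a polynomial in $a,b,k,s,\zeta$ and $1/w$. Hence \eqref{osc}
applies with $F_0=Cg/W$, and $\av{Fz^2}=O(g\eta/W^2)$. In view of
\eqref{pos}, for $\eta_\star$ small enough,
\[
\frac{\zeta(0)-\zeta(T)}{2agT}\ge\frac{g}{CW^2}.
\]
Since $\zeta=O(1)$, this gives $T\le CW^2/(ag^2)$. Now $1/a=1+1/\kappa$ and
$g\ge\varepsilon/(CW)$, which proves \eqref{life}.

\end{document}
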